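# The Exact Asymptotic Regret in Empirical Bayes Estimation of a Distribution Function under a Dirichlet Process Prior with Non-identical Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local minimax regret for estimating a distribution function under an unknown Dirichlet process prior $D(\alpha)$, given $n$ earlier samples of varying sizes, is determined with its exact constant. An explicit procedure attains it uniformly, whatever the number and sizes of the atoms of $\alpha$, and the mass $\alpha(\mathbf R)$ may grow with $n$. We assume that the prior stays away from degeneracy, that a fixed fraction of the sample sizes are at least 2 and at least a fixed multiple of $\alpha(\mathbf R)$, and that the logarithm of the largest size is $n^{o(1)}$.

For nonatomic $\alpha$, the classical procedures lose a factor at least proportional to the average log sample size. Maximum likelihood can lose a factor of order $n$ when $\alpha(\mathbf R)$ is large.

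## 1. Introduction

An empirical Bayes procedure is judged by its regret, the excess of its risk over the Bayes envelope of the current component. It is asymptotically optimal if the regret tends to zero. This requirement does not separate good uses of the past data from wasteful ones. We ask how small the regret can be under a Dirichlet process prior, and which procedure attains the minimum.

Let $P_1,P_2,\dots$ be independent with law $D(\alpha)$ (Ferguson (1973)), where $\alpha$ is an unknown finite measure on $\mathbf R$. Let $X_{i1},\dots,X_{ik_i}$ be a sample of nonrandom size $k_i\ge1$ from $P_i$, with empirical measure $\hat P_i$ and distribution function $\hat F_i$. The distribution function of $P_{n+1}$ is to be estimated under squared $L_2(W)$ loss, where $W$ is a given probability measure.

We write $\mu(g)=\int g\,d\mu$ and
$$M=\alpha(\mathbf R),\quad P_0=\alpha/M,\quad a_y=\alpha(\{y\}),\quad k=k_{n+1},\quad \sigma^2=\int F_0(1-F_0)\,dW,$$
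where $F_0$ is the distribution function of $P_0$. The Bayes estimate and the regret of a procedure $H$ are
$$\tilde F(t)=\frac{\alpha((-\infty,t])+k\hat F_{n+1}(t)}{M+k},\qquad \Delta_n(H,\alpha)=E\int(H-\tilde F)^2dW. \tag{1.1}$$

A *step* is a pair $\tau=(i,m)$ with $1\le i\le n$ and $0\le m<k_i$. Put $M_m=M+m$. For $0\le a\le M$, let $\xi_m$ count the white balls in $m$ draws from a Pólya urn with initial weights $a$ (white) and $M-a$. With $r(a,x)=a/(a+x)$ and $r(0,0)=1$, define
$$w(a)=w(a,M)=\sum_\tau \frac{E\,r(a,\xi_m)}{M_m}. \tag{1.2}$$
As a function of $y$, $w$ means $w(a_y)$. Let
$$q=\sum_\tau M_m^{-2}=\frac{w(M)}M,\quad d\nu=\frac{d\alpha}{w},\quad \kappa=1-q\nu(1),\quad V(g)=\nu(g^2)+\frac{q\,\nu(g)^2}{\kappa}. \tag{1.3}$$
With $g_t=1_{(-\infty,t]}-F_0(t)$, put
$$\rho_n(\alpha)=\frac1{(M+k)^2}\left[\int V(g_t)\,dW(t)+\frac{k\sigma^2\,V(1)}{(M+k)(M+1)}\right]. \tag{1.4}$$

**Definition 1.1.** A procedure is *asymptotically efficient* if its regret is at most $(1+o(1))\rho_n(\alpha)$ for every $\alpha$ with $\sigma^2>0$.

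Section 3 constructs a signed measure $\hat\alpha$ from the first $n$ samples. Our procedure is
$$H_{n+1}(t)=\frac{\hat\alpha((-\infty,t])+k\hat F_{n+1}(t)}{\hat M+k},\qquad \hat M=\hat\alpha(\mathbf R), \tag{1.5}$$
truncated to $[0,1]$. If $\hat\alpha$ is undefined or $\hat M\le0$, we use $\hat F_{n+1}$. A further $L_2(W)$ projection onto the nondecreasing functions can only lower the regret.

Let $K=\max_{i\le n+1}k_i$ and $L=2+\log(nK)$. For $\varepsilon>0$ consider the condition

**(A)** $M\ge\varepsilon$, $\sigma^2\ge\varepsilon$, and at least $\varepsilon n$ of $k_1,\dots,k_n$ are at least $\max(2,\varepsilon M)$.

Theorems 2.5 and 3.4 give constants $C_0,C$, depending only on $\varepsilon$, such that under (A) and $n\ge L^{C_0}$,
$$\Delta_n(H_{n+1},\alpha)\le(1+L^Cn^{-1/10})\,\rho_n(\alpha), \tag{1.6}$$
$$\inf_H\ \sup_{\beta:\,|d\beta/d\alpha-1|\le n^{-1/3}}\frac{\Delta_n(H,\beta)}{\rho_n(\beta)}\ge1-L^Cn^{-1/10}. \tag{1.7}$$
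The procedure does not depend on $\varepsilon$. In particular, it is asymptotically efficient whenever the proportion of sizes $k_i\ge2$ stays away from zero and $\log K=n^{o(1)}$. Since the bounds are uniform, $\alpha$ may also change with $n$. We do not treat designs in which almost all samples are singletons or are negligible in size relative to $M$.

Korwar and Hollander (1976) obtained regret $O(1/n)$ for equal sizes and known $M$. Zehnwirth (1981) estimated $M$ by analysis of variance. Unequal sizes were treated by Ghosh, Lahiri and Tiwari (1989) and by Jung (1993), who proved asymptotic optimality for bounded sizes $k_i\ge2$ under a fourth moment condition. Nguyen (2016) gave convergence rates for the base measure in a harder mixture setting.

Two special cases of $V$ are classical. If $\alpha$ is known to be nonatomic, inference rests on the distinct values in the samples (Korwar and Hollander (1973)). If $\alpha$ has fixed finite support, $V$ is the inverse Dirichlet-multinomial information (Paul, Balasooriya and Banerjee (2005)). Between these cases there can be arbitrarily many unknown atoms, and the biases of their estimates accumulate, as in Neyman and Scott (1948). We remove this bias by an exactly unbiased estimating equation. Section 4 shows that neither the classical procedures nor maximum likelihood satisfy (1.6).

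## 2. Asymptotic efficiency of $\{H_{n+1}\}$

In Sections 2 and 3 we assume (A) and $n\ge L^{C_0}$ with $C_0$ sufficiently large. Constants depend only on $\varepsilon$. Note that $M\le K/\varepsilon$. We write $x\lesssim y$, or $x=O^*(y)$, for $|x|\le L^Cy$, and $x\approx y$ when $x\lesssim y\lesssim x$. Put
$$\eta=n^{-1/5},\qquad\delta=\eta^2,\qquad\lambda_m=M/M_m .$$

An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{CL-L^2}$. This property survives intersections of $e^{CL}$ events. We use two standard bounds.

**(H)** Suppose that independent variables are bounded by $e^{CL}$ and that each is w.h.p. $O^*(x)$, where $x\ge e^{-CL}$. Then a sum of $j\le n$ of them is w.h.p. within $O^*(x\sqrt j)$ of its mean. This is Hoeffding's inequality after truncation.

**(F)** Suppose that w.h.p. the increments of a centered martingale have predictable bounds $O^*(x)$ and total conditional variance $O^*(v)$. Then its final value is w.h.p. $O^*(\sqrt v+x)$. This follows by stopping from the tail bound $2\exp\{-z^2/(2v+2xz)\}$ of Freedman (1975), valid when the increments are at most $x$ in absolute value and the total conditional variance is at most $v$.

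Order the steps lexicographically and put
$$Y_\tau=X_{i,m+1},\quad x_\tau(y)=\#\{l\le m:X_{il}=y\},\quad \alpha_\tau=\alpha+\sum_{l\le m}\delta_{X_{il}},\quad \pi_\tau=\alpha_\tau/M_m .$$
Given the past, $Y_\tau$ has law $\pi_\tau$ (Blackwell and MacQueen (1973)). For predictable functions $f_\tau$, the sum
$$S(f)=\sum_\tau M_m\,[f_\tau(Y_\tau)-\pi_\tau(f_\tau)] \tag{2.1}$$
is therefore a martingale, with total conditional variance at most $\sum_\tau M_m\alpha_\tau(f_\tau^2)$.

**Lemma 2.1.** Let $u(a)=u(a,M)=w(a,M)-w(M,M)$.

(i) $n\lesssim w(M)\le w(a)\lesssim n$ and $u(a)\lesssim n/(1+a)$. The upper bounds hold for any single sample of size at most $K$, with 1 in place of $n$. If $a\le(1-\varepsilon)M$, then $u(a)\approx n/(1+a)$.

(ii) If $0\le a'\le M'$, $|M'/M-1|\lesssim\delta$ and $|a'-a|\lesssim\delta(1+a)$, then
$$|w(a',M')-w(a,M)|\lesssim\delta n,\qquad |u(a',M')-u(a,M)|\lesssim\frac{\eta n}{1+a}.$$

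*Proof.* (i) Put $T=\sum_{m<K}1/M_m\lesssim1$ and $\varphi_m=\varphi_m(a)=E\,r(a,\xi_m)$. A sample contributes at most $T$ to $w(a)$. If $k_i\ge\varepsilon M$, it contributes at least $\varepsilon/4$ to $w(M)=\sum_\tau\lambda_m/M_m$.

Let $p=a/M>0$ and $z=a+\xi_m$. One draw from the urn gives
$$\gamma_m:=\frac{\varphi_{m+1}}{\lambda_{m+1}}-\frac{\varphi_m}{\lambda_m}=p\,E\frac{M_m-z}{M_m\,z(z+1)} .$$
The function of $z$ is convex on $(0,M_m]$, and $Ez=pM_m$. Hence
$$\gamma_m\ge\frac{(1-p)M}{(a+1)M_m^2}.$$
This also holds for $a=0$, where $\gamma_m=1/M$.

For $a\ge3$, the quantity $(M_m-1)(M_m-z)/((z-1)(z-2))$ is the posterior mean of $(1-Q)/Q^2$, where $Q$ is the beta variable directing the urn. Its expectation does not depend on $m$, so
$$\gamma_m\le\frac{(1-p)aM}{(a-1)(a-2)M_m^2}.$$

Now $u(a)=\sum_\tau(\lambda_m/M_m)\sum_{l<m}\gamma_l$. With $\Gamma=\sum_\tau\sum_{l<m}M^2/(M_lM_m)^2$ we obtain
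$$u(a)\ge\frac{(1-p)\Gamma}{a+1},\qquad u(a)=\frac{(1-p)\Gamma}{a}+O\Big(\frac\Gamma{a^2}\Big)\quad\text{if }a\ge3. \tag{2.2}$$
Each sample contributes $O(1)$ to $\Gamma$, and at least a positive constant if $k_i\ge\max(2,\varepsilon M)$. This proves (i).

(ii) First let $M$ be fixed and $a<a'$. Couple the counts $\xi_m\le\xi'_m$ through an urn with weights $a,\ a'-a,\ M-a'$. Then $E(a+\xi_m\mid\xi_m')=(a/a')(a'+\xi'_m)$, and Jensen's inequality gives $\varphi_m(a)\ge\varphi_m(a')$. Also
$$r(a,\xi_m)-r(a',\xi_m')\le\min\Big\{1(\xi_m\ne\xi_m'),\ 1-\frac{a+\xi_m}{a'+\xi'_m}\Big\}.$$
The two entries have means at most $(a'-a)T$ and $1-a/a'$. Thus
$$0\le w(a)-w(a')\lesssim n\,\frac{a'-a}{1+a'}. \tag{2.3}$$

Next let $0<a\le M<M'$. Summing conditional increments shows that $w(a,M)=\sum_iE\,\Phi(\xi_{k_i})$, where $\Phi(x)=\sum_{l<x}a/(a+l)^2$. Passing from $M$ to $M'$ thins $\xi_{k_i}$ binomially, with an independent Beta$(M,M'-M)$ retention probability. Since $\Phi$ is increasing and concave with $\Phi(0)=0$,
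$$(M/M')\,w(a,M)\le w(a,M')\le w(a,M).$$
For $a=0$ this is immediate. Together with (2.3), applied at the larger total mass, it gives the first claim.

The first claim implies the second when $a\le1/\eta$. When $a>1/\eta$, use (2.2): $\Gamma/a$ changes by a factor $1+O^*(\delta)$, and $p$ changes by $O^*(\delta)$. ∎

Since $F_0(1-F_0)\le1-a_y/M$ for every $y$, all atoms are at most $(1-\varepsilon)M$. Define the effective number of categories
$$N=\int\frac{d\alpha(y)}{1+a_y},\qquad 1\lesssim N\le M .$$
The identity $q\nu(g)=P_0(g)-P_0(gu/w)$ and Lemma 2.1 give
$$\kappa=P_0(u/w)\approx\frac NM,\qquad |q\nu(g_t)|\le\kappa,\qquad V(1)=\frac{\nu(1)}\kappa\approx\frac{M^2}{nN}, \tag{2.4}$$
$$V(g_t)\le\frac1q\lesssim\frac Mn,\qquad (M+k)^2\rho_n(\alpha)\approx\frac Mn. \tag{2.5}$$

**Lemma 2.2.** For each Borel set $E$, $i\le n+1$ and $0\le m\le k_i$, w.h.p.
$$M|\pi_{(i,m)}(E)-P_0(E)|\lesssim\sqrt{1+\alpha(E)}.$$

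*Proof.* Let $G$ be an independent gamma variable of shape $M$. Then $GP_i(E)$ is gamma of shape $a=\alpha(E)$, and $M\pi_{(i,m)}(E)$ is a conditional expectation of it. For $|s|\le1/2$, Jensen's inequality gives
$$E\exp\{s(M\pi_{(i,m)}(E)-a)\}\le e^{-sa}(1-s)^{-a}\le e^{as^2}.$$
Apply Markov's inequality with $s=\pm1/(2\sqrt{1+a})$. ∎

Put $r_\tau(y)=r(a_y,x_\tau(y))$ and
$$\omega^*_\tau=\frac{r_\tau}{M_m\,w},\qquad Z(g)=S(g\omega^*)+\frac{q\nu(g)}\kappa S(\omega^*). \tag{2.6}$$
For each fixed $y$, $E\sum_\tau\omega^*_\tau(y)=1$. Let $V(g,g')$ denote the bilinear form of $V$.

**Lemma 2.3.** For bounded $h$, the score of the first $n$ samples at $\theta=0$ in the family $(1+\theta h)\alpha$ is $S(hw\omega^*)$. Its variance is
$$I_\alpha(h)=\alpha(h^2w)-q\,\alpha(h)^2=\alpha(h^2u)+w(M)\min_c\alpha((h-c)^2). \tag{2.7}$$
For $h_g=(g+q\nu(g)/\kappa)/w$ the score is $Z(g)$, and
$$I_\alpha(h_g)=V(g),\qquad\alpha(h_gg')=V(g,g').$$

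*Proof.* We have $r_\tau\,d\alpha_\tau=d\alpha$. The likelihood ratio is therefore
$$\prod_\tau\frac{1+\theta h(Y_\tau)r_\tau(Y_\tau)}{1+\theta\alpha(h)/M_m}.$$
Differentiation gives the score, whose increments have conditional variances $\alpha(h^2r_\tau)/M_m-\alpha(h)^2/M_m^2$. Summing their expectations gives (2.7). The remaining identities follow by substitution, using $\alpha(h_g)=\nu(g)/\kappa$. ∎

**Theorem 2.4.** Suppose that $\hat\alpha$ depends on the first $n$ samples and that, for each $t$, w.h.p.
$$|\hat M-M|\lesssim\frac M{\sqrt n},\quad |\hat M-M-Z(1)|\lesssim M\sqrt{\frac\eta{nN}},\quad |(\hat\alpha-\alpha)(g_t)-Z(g_t)|\lesssim\sqrt{\frac{\eta M}n}. \tag{2.8}$$
Then the procedure (1.5) satisfies (1.6).

*Proof.* Fix $t$ and put $\zeta=\tilde F(t)-F_0(t)$. It is independent of the first $n$ samples, has mean zero, and has variance
$$v_t=\frac{kF_0(t)(1-F_0(t))}{(M+k)(M+1)}.$$
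By Lemma 2.2, $\zeta\lesssim M^{-1/2}$ w.h.p. Before truncation,
$$H_{n+1}(t)-\tilde F(t)=\frac{(\hat\alpha-\alpha)(g_t-\zeta)}{\hat M+k}.$$
Hence, w.h.p.,
$$(M+k)|H_{n+1}(t)-\tilde F(t)|\le(1+O^*(n^{-1/2}))|Z(g_t-\zeta)|+O^*\big(\sqrt{\eta M/n}\big).$$
By Lemma 2.3, $EZ(g_t-\zeta)^2=V(g_t)+v_tV(1)\lesssim M/n$. The exceptional event adds at most $e^{CL-L^2}$ to the regret, while $\rho_n\ge e^{-CL}$. Square, take expectations, integrate over $t$ and use (2.5). ∎

**Theorem 2.5.** Under (A) and $n\ge L^{C_0}$, the lower bound (1.7) holds.

*Proof.* We use the van Trees argument (see Gill and Levit (1995)), in a direction that depends on the current sample. We may assume $0\le H\le1$.

*The subfamily.* Cutting at quantiles of $\nu$, divide $\mathbf R$ into $O(n^{1/10})$ cells $E_j$, each a point or an open interval of $\nu$-mass at most $n^{-1/10}\nu(1)$. Define $\beta=\beta_\theta$ by
$$\frac{d\beta}{d\alpha}=1+\frac{\theta_0+\sum_{j\ge1}\theta_j1_{E_j}}w,\qquad|\theta_0|\le n\delta,\quad|\theta_j|\le\frac{n\delta}{\sqrt M}.$$
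Give the coordinates independent squared-cosine densities on these intervals. Such a density on $[-l,l]$ vanishes at the endpoints and has Fisher information $\pi^2/l^2$.

By Lemma 2.1, $d\beta/d\alpha=s(1+v)$, where $s=1+\theta_0/w(M)=1+O^*(\delta)$ and $v(y)\lesssim\delta/\sqrt{1+a_y}$. So $\beta$ lies in the neighborhood in (1.7) and satisfies (A) with $\varepsilon/2$. Its normalized distribution function satisfies
$$|F_\beta-F_0|\lesssim\delta\sqrt{N/M}. \tag{2.9}$$

Passing from $\alpha$ to $\beta$ changes $M,\sigma^2,w,u,q,\nu,\kappa$ by factors $1+O^*(\eta)$. It changes $g_t$ by $O^*(\delta)$, and $q\nu(g_t)=-P_0(g_tu/w)$ by $O^*(\eta\kappa)$. Thus $V(g_t)$ changes by $O^*(\eta M/n)$. Also $w(M)\alpha(h^2v^2)\lesssim\delta^2\alpha(h^2u)$ for every bounded $h$. From (2.5) and the second form of (2.7) we conclude that
$$\rho_n(\beta)=(1+O^*(\eta))\rho_n(\alpha),\qquad I_\beta\Big(h\frac{d\alpha}{d\beta}\Big)\le(1+O^*(\eta))I_\alpha(h). \tag{2.10}$$
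By Lemma 2.1(i) and (2.7), the corresponding information in the current sample is $O^*(I_\alpha(h)/n)$.

*The direction.* Fix $t$, and let $g^\circ$ equal the $\nu$-average of $g_t$ on each cell. Then $g_t-g^\circ$ is $V$-orthogonal to all functions constant on the cells, and
$$V(g_t-g^\circ)\lesssim n^{-1/10}M/n .$$
Let $\zeta=\tilde F(t)-F_0(t)$, computed with $\alpha$. Under $\beta$, (2.9) and Lemma 2.2 give
$$E\zeta\lesssim\delta\sqrt{N/M},\qquad \operatorname{Var}\zeta=v_t+O^*(\delta/M),\qquad \zeta\lesssim\sqrt{N/M}\ \text{ w.h.p.}$$
From now on, expectations also average over $\theta$. By (2.4) and (2.5),
$$Q_t:=EV(g^\circ-\zeta)=V(g_t)+v_tV(1)+O^*(n^{-1/10}M/n). \tag{2.11}$$

Let $\partial$ be the derivative in $\theta$ along the vector whose coordinates are $c_0=(q\nu(g_t)-\zeta)/\kappa$ and the values of $g^\circ$ on the cells. Then $\partial\beta=h_{g^\circ-\zeta}\,\alpha$, and $c_0^2\lesssim M/N$ w.h.p.

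Let $\psi$ be the Bayes estimate at $t$ under $\beta$, and let $\Sigma$ be $\partial$ applied to the log joint density of $\theta$ and all $n+1$ samples. Integration by parts in $\theta$, with the data fixed, gives
$$E[(H(t)-\psi)\Sigma]=E\,\partial\psi .$$
By Lemma 2.3,
$$(\beta(\mathbf R)+k)\,\partial\psi=V(g^\circ-\zeta)+(\tilde F(t)-\psi)\,V(g^\circ-\zeta,1).$$
Here $|\tilde F(t)-\psi|\lesssim\delta(\sqrt{N/M}+|\zeta|)$. The Cauchy–Schwarz inequality and (2.4) therefore yield
$$(M+k)E\,\partial\psi=Q_t+O^*(\delta M/n).$$

*The second moment of $\Sigma$.* The part of $\Sigma$ from the first $n$ samples has conditional mean zero given $\theta$ and the current sample, so it is orthogonal to the other two parts. By (2.10), its second moment is at most $(1+O^*(\eta))Q_t$.

We have $I_\alpha(g^\circ/w)\lesssim M/n$ and $I_\alpha(1/w)=\kappa\nu(1)\lesssim N/n$. Hence the part from the current sample has second moment $O^*(M/n^2)$. The exceptional event for $c_0$ is harmless, because $c_0$ and the sample scores are bounded by $e^{CL}$.

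The part from the prior has second moment $O^*(n^{1/10}M/(n\delta)^2)=O^*(n^{-1/10}M/n)$.

Expanding a square now gives
$$(M+k)^2E(H(t)-\psi)^2\ \ge\ 2(M+k)E\,\partial\psi-E\Sigma^2\ \ge\ Q_t-O^*(n^{-1/10}M/n).$$
Integrate over $t$ and apply (2.11), (2.5) and (2.10). ∎

## 3. The efficient estimate of $\alpha$

Let $\omega_\tau(y)$ be predictable weights with
$$\sum_\tau\omega_\tau(y)=1\quad\text{for every }y. \tag{3.1}$$
Define two signed measures from the data by
$$A(g)=\sum_\tau(g\omega_\tau)(Y_\tau),\qquad B(g)=\sum_\tau\sum_{l\le m}\big[(g\omega_\tau)(Y_\tau)-(g\omega_\tau)(X_{il})\big].$$
By (2.1) and (3.1),
$$MA(g)+B(g)-\alpha(g)=S(g\omega). \tag{3.2}$$
The left side is linear in the unknown measure and the right side is a martingale, however many atoms there are. Setting the left side to zero gives
$$\hat M=\frac{B(1)}{1-A(1)},\qquad\hat\alpha=\hat MA+B. \tag{3.3}$$

This is a martingale estimating equation in the sense of Godambe (1985). Fixing the total weight is related to the fixed-information stopping of Lai and Siegmund (1983). The ideal weights $\omega^*$ are unknown and satisfy (3.1) only in expectation. We estimate them by sample splitting (cf. Schick (1986)) and restore (3.1) on a reserved block.

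Let $b=2\lceil n^{4/5}\rceil$. Relabel the past samples so that the first $b$ (block $J_0$) and the last $b$ (block $J_2$) are the $2b$ largest. The others form $J_1$. By (A), $k_i\ge\max(2,\varepsilon M)$ on $J_0\cup J_2$.

The preliminary estimate is a variant of the ANOVA estimates of Zehnwirth and Jung. With $U_i=\frac{k_i}{k_i-1}\int\hat F_i(1-\hat F_i)\,dW$, put
$$\bar M=\frac{\sum_{i\le b}U_i}{\sum_{j\le b/2}\int(\hat F_{2j}-\hat F_{2j-1})^2dW-\sum_{i\le b}U_i/k_i},\qquad \bar p_y=\frac1b\sum_{i\le b}\hat P_i(\{y\}),\qquad\bar a_y=\bar M\bar p_y .$$
Let $\bar\omega_\tau$ be $\omega_\tau^*$ with $(\bar a_y,\bar M)$ in place of $(a_y,M)$. For steps in $J_2$, let $s_\tau$ be proportional to $(\bar M+m)^{-2}$, with sum one. We use (3.3) with
$$\omega_\tau=\begin{cases}0,&i\in J_0,\\ \bar\omega_\tau,&i\in J_1,\\ s_\tau\big(1-\sum_{J_1}\bar\omega\big),&i\in J_2,\end{cases} \tag{3.4}$$
where $\sum_{J_1}$ runs over the steps of that block. The estimate is left undefined if the blocks cannot be formed, a denominator vanishes, or $\bar M\le0$.

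For the proofs, partition $\mathbf R$ into the atoms with $a_y>1/n$ and at most $nM+1$ *small cells* of $\alpha$-mass at most $2/n$. Also put
$$e_\tau(y)=\frac1{\sqrt{1+a_y}}\Big(\lambda_m+\frac{1+a_y}{1+a_y+x_\tau(y)}\Big)\le\frac2{\sqrt{1+a_y}}.$$

**Lemma 3.1.** W.h.p., simultaneously for all $y$ and $\tau$,
$$|\bar M/M-1|\lesssim\delta,\qquad|M\bar p_y-a_y|\lesssim\delta\sqrt{1+a_y}, \tag{3.5}$$
$$\int\frac{d|\pi_\tau-P_0|}{\sqrt{1+a_y}}\lesssim\frac NM,\qquad\int\frac{d\pi_\tau}{1+a_y}\lesssim\frac NM,\qquad\alpha_\tau(e_\tau^2)\lesssim N. \tag{3.6}$$

*Proof.* For $i\in J_0$ we have $\hat P_i-P_0=(1+M/k_i)(\pi_{(i,k_i)}-P_0)$ and $M/k_i\le1/\varepsilon$. So Lemma 2.2 applies to $\hat P_i$. By Fubini's theorem and Markov's inequality, w.h.p. the set of $t$ where its bound fails for $(-\infty,t]$ has $W$-measure at most $1/M$. Thus $\int(\hat F_i-F_0)^2dW\lesssim1/M$ w.h.p.

The numerator and denominator of $\bar M$ have means $b\sigma^2M/(M+1)$ and $b\sigma^2/(M+1)$. Their terms, grouped in pairs, are independent and w.h.p. $O(1)$ and $O^*(1/M)$ respectively. Now (H) gives the first part of (3.5). Applying (H) to $M\hat P_i(E)$ for each set $E$ of the partition gives the second. For $y$ in a small cell, both $M\bar p_y$ and $a_y$ are $O^*(\delta)$.

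There are at most $2N$ atoms with $a_y\ge1$, and their complement $E_0$ has $\alpha(E_0)\le2N$. Lemma 2.2, applied to these atoms and to $E_0$, gives the first bound in (3.6). The second follows from the first.

Finally, $\alpha_\tau(e^2_\tau)$ is at most
$$2\lambda_m^2M_m\int\frac{d\pi_\tau}{1+a_y}+2N+2\,\#\{\text{distinct values in sample }i\}.$$
A step produces a new value in $E_0$ with conditional probability at most $2N/M_m$. By (F), the last count is $O^*(N)$ w.h.p. ∎

When $N$ is much smaller than $M$, the information about $M$ lies in a small variation of the weights with $y$. We therefore separate the part that is constant in $y$. Write $\omega^*_\tau=c^*_\tau+f^*_\tau$ with $c_\tau^*=1/(qM_m^2)$, and let $\bar\omega_\tau=\bar c_\tau+\bar f_\tau$ be the plug-in version. Then $\omega_\tau=c_\tau+f_\tau$, where $(c_\tau,f_\tau)$ equals
$$(0,0)\ \text{on }J_0,\qquad(\bar c_\tau,\bar f_\tau)\ \text{on }J_1,\qquad \Big(s_\tau\big(1-\textstyle\sum_{J_1}\bar c\big),\,-s_\tau\sum_{J_1}\bar f\Big)\ \text{on }J_2 .$$
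Thus $\sum c_\tau=1$ and $\sum f_\tau\equiv0$. Let $\eta_i=\eta$ on $J_1$ and $\eta_i=1$ elsewhere, so that $\sum\eta_i^2\le\sum\eta_i\lesssim n\eta$.

**Lemma 3.2.** W.h.p., for all $\tau$ and $y$,
$$|f^*_\tau|\lesssim\frac{e_\tau}{nM_m},\qquad|f_\tau-f_\tau^*|\lesssim\frac{\eta_ie_\tau}{nM_m},\qquad|c_\tau-c^*_\tau|\lesssim\frac{\eta_i\lambda_m}{nM_m}. \tag{3.7}$$

*Proof.* Write $a=a_y$, $p=a/M$, $x=x_\tau(y)$ and $r=r_\tau(y)$. Then
$$M_mf_\tau^*=\frac{r-\lambda_m}{w(a)}-\frac{\lambda_mu(a)}{w(a)w(M)}. \tag{3.8}$$

If $a<1$, then $|r-\lambda_m|\lesssim e_\tau$. Substitution of the preliminary estimates changes $\lambda_m$ by $O^*(\delta\lambda_m)$. It leaves $r$ unchanged when $x=0$, and otherwise changes it by at most $|\bar a_y-a|/(a+x)\lesssim\delta e_\tau$.

If $a\ge1$, use
$$r-\lambda_m=r\Big(1-\frac{\pi_\tau(\{y\})}p\Big)=\frac{\lambda_m(pm-x)}{a+x}.$$
The first form and Lemma 2.2 give $|r-\lambda_m|\lesssim r/\sqrt a\lesssim e_\tau$. In the second form, substitution changes $\lambda_m/(a+x)$ by a factor $1+O^*(\delta)$. Since $m\lambda_m\le M$, the change in $p$ contributes $O^*(\delta\sqrt a/(a+x))=O^*(\delta e_\tau)$.

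Lemma 2.1 and (3.8) now give the first bound everywhere, and the second on $J_0\cup J_1$.

For $J_2$, we first show that w.h.p.
$$\Big|\sum_\tau f_\tau^*(y)\Big|\lesssim\frac{n^{-1/2}}{\sqrt{1+a_y}}\quad\text{for all }y. \tag{3.9}$$
For $a_y>1/n$ the sum has mean zero, and (H) applies to the contributions of the $n$ samples. A small cell is met by a given sample with probability at most $2T/n$, so w.h.p. it is met by $O^*(\sqrt n)$ samples. For all its points, $\sum_\tau r_\tau(y)/M_m=w(0)+O^*(\sqrt n)$, while $w(a_y)=w(0)+O^*(1)$ by (2.3). This proves (3.9).

Remove the $2b\lesssim n\eta$ samples outside $J_1$ from (3.9), and replace $f^*$ by $\bar f$. The bounds already proved give $|\sum_{J_1}\bar f(y)|\lesssim\eta/\sqrt{1+a_y}$. Since $s_\tau\lesssim\lambda_m/(bM_m)$, the second bound holds on $J_2$.

The third bound follows from $c^*_\tau\lesssim\lambda_m/(nM_m)$, $\bar c_\tau/c_\tau^*=1+O^*(\delta)$ and $1-\sum_{J_1}\bar c\lesssim b/n$. ∎

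**Lemma 3.3.** For each $t$, w.h.p.,
$$|1-A(1)-\kappa|\lesssim\eta\kappa,\qquad|A(g_t)-q\nu(g_t)|\lesssim\frac{\eta N}M+\frac1{\sqrt{nM}}.$$

*Proof.* Let $g$ be $1$ or $g_t$. Because $\sum f_\tau\equiv0$,
$$\sum_\tau(gf_\tau)(Y_\tau)=\sum_\tau\big[(gf_\tau)(Y_\tau)-\pi_\tau(gf_\tau)\big]+\sum_\tau(\pi_\tau-P_0)(gf_\tau).$$
By (3.6) and (3.7), the first sum has increments $O^*(1/(nM))$ and total conditional variance $O^*(N/(nM^2))$. By (F), it is $O^*(n^{-1/2}N/M)$.

In the second sum, replacing $f$ by $f^*$ costs $O^*(\eta N/M)$. The resulting sum has mean $q\nu(g)-P_0(g)$, since $\pi_\tau(g\omega_\tau^*)=\nu(g)/M_m^2$ and $E\sum f^*_\tau(y)=0$. The samples make independent contributions, each w.h.p. $O^*(N/(nM))$. By (H),
$$\sum_\tau(gf_\tau)(Y_\tau)=q\nu(g)-P_0(g)+O^*(\eta N/M).$$
For $g=1$ this proves the first claim, because $\sum c_\tau=1$.

For the second claim it remains to bound
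$$\sum_\tau c_\tau g_t(Y_\tau)=\sum_\tau c_\tau[g_t(Y_\tau)-\pi_\tau(g_t)]+\sum_\tau c_\tau\pi_\tau(g_t).$$
Since $c_\tau\lesssim\lambda_m/(nM_m)$, the first sum is $O^*((nM)^{-1/2})$ by (F). Given the block $J_0$, the second consists of independent centered contributions from the samples. By Lemma 2.2 each is w.h.p. $O^*(1/(n\sqrt M))$, so (H) gives the same bound. ∎

**Theorem 3.4.** Under (A) and $n\ge L^{C_0}$, the estimate defined by (3.3) and (3.4) satisfies (2.8). Consequently $H_{n+1}$ satisfies (1.6).

*Proof.* Weights that are constant in $y$ contribute nothing to $S$. Thus $S(\omega)=S(f)$ and $S(\omega^*)=S(f^*)$.

For $|g|\le1$, consider the martingales $S(f^*)$, $S(g(f-f^*))$ and $S(g(c-c^*))$. By (3.6) and (3.7), w.h.p. their increments are $O^*(1/n)$, and their total conditional variances are $O^*(N/n)$, $O^*(\eta N/n)$ and $O^*(\eta M/n)$ respectively. By (F), w.h.p.
$$S(\omega^*)\lesssim\sqrt{\frac Nn},\qquad S(\omega)-S(\omega^*)\lesssim\sqrt{\frac{\eta N}n},\qquad S(g_t\omega)-S(g_t\omega^*)\lesssim\sqrt{\frac{\eta M}n}.$$

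From (3.2), (3.3) and (2.6),
$$\hat M-M=\frac{S(\omega)}{1-A(1)},\qquad Z(1)=\frac{S(\omega^*)}\kappa .$$
Lemma 3.3 and $\kappa\approx N/M$ give $|\hat M-M|\lesssim M/\sqrt{nN}$ and the first two parts of (2.8). Finally,
$$\begin{aligned}(\hat\alpha-\alpha)(g_t)-Z(g_t)={}&S(g_t\omega)-S(g_t\omega^*)+[A(g_t)-q\nu(g_t)](\hat M-M)\\&+q\nu(g_t)[\hat M-M-Z(1)].\end{aligned}$$
By the bounds above, Lemma 3.3 and (2.4), the right side is $O^*(\sqrt{\eta M/n})$. Theorem 2.4 completes the proof. ∎

## 4. The ANOVA and maximum likelihood procedures

For nonatomic $\alpha$, formula (1.4) becomes
$$\rho_n(\alpha)=\frac{\sigma^2M}{(M+k)^2}\left[\frac1{\sum_\tau1/M_m}+\frac k{(M+k)(M+1)\sum_\tau m/M_m^2}\right]. \tag{4.1}$$
The procedures of Korwar and Hollander, Zehnwirth and Jung have the form
$$H=(1-\hat p)\sum_{i\le n}d_i\hat F_i+\hat p\,\hat F_{n+1}, \tag{4.2}$$
where the $d_i\ge0$ are nonrandom with sum one, and $\hat p$ depends on the first $n$ samples.

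**Theorem 4.1.** Let $\alpha$ be nonatomic with $\sigma^2>0$, and let all $k_i\ge2$. There is $c=c(M,\sigma^2)>0$ such that every procedure (4.2) satisfies
$$\frac{\Delta_n(H,\alpha)}{\rho_n(\alpha)}\ge\frac cn\sum_{i\le n}\log k_i .$$

*Proof.* Put $Q=\int(\sum d_i\hat F_i-F_0)^2dW\le1$, $v=\sigma^2/(M+1)$ and $z=(1-\hat p)(M+k)/M$. Given the past, the regret is at least
$$\Big(\frac M{M+k}\Big)^2[z^2Q+(1-z)^2v]\ge\Big(\frac M{M+k}\Big)^2\frac{Qv}{1+v}.$$
Moreover $EQ\ge v\sum d_i^2\ge v/n$. Both sums in (4.1) are at least a constant multiple of $\sum\log k_i$. ∎

A common alternative maximizes the Dirichlet-multinomial likelihood over masses $b_y$ at the observed values (MacKay and Peto (1995), Sklar (2014)). Let $x_{iy}$ be the multiplicity of $y$ in sample $i$, and put $\Psi_j(a,x)=\sum_{0\le l<x}(a+l)^{-j}$. The likelihood equations are
$$\sum_{i\le n}\Psi_1(b_y,x_{iy})=\sum_{i\le n}\Psi_1\Big(\sum_{y'}b_{y'},\,k_i\Big)\quad\text{for each observed }y. \tag{4.3}$$

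**Theorem 4.2.** Let $n$ be even and $M=k_1=\dots=k_{n+1}=n^2$. Let $\alpha$ spread mass $M/2$ uniformly on $[-1,0]$ and put unit masses at $1,\dots,M/2$. Let $W$ be the unit mass at 0. Then (A) holds with $\varepsilon=1/4$, and $\rho_n=O(n^{-3})$.

If an estimate based on the first $n$ samples solves (4.3) with probability tending to one, then its Bayes rule has regret at least $cn^{-2}$ for some $c>0$ and all large $n$.

*Proof.* Here $w(M)/n\to1/2$ and $w(0)/n\to\log2$. So $\kappa$ stays away from zero, and $\rho_n=O(1/(nM))$.

Let $b_y(s)$ solve $n^{-1}\sum_i\Psi_1(b_y,x_{iy})=s$, and let $B_-(s)$ and $B_+(s)$ be its sums over the negative and positive observed values. Let $B_0(s)$ solve $\Psi_1(B_0,M)=s$. Roots of (4.3) correspond to solutions of $B_-+B_+=B_0$. Put $s_0=\Psi_1(M,M)=\log2+O(n^{-2})$. Uniformly for $s$ near $\log 2$,
$$B_0(s)/M=(e^s-1)^{-1}+O(n^{-2}). \tag{4.4}$$

Almost surely, a negative value occurs in only one sample, say $x$ times. Then
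$$b_y(s)=(ns)^{-1}+\Psi_1(1,x-1)(ns)^{-2}+O(n^{-3}\log^2n).$$
The number of such values is a sum of independent indicators, with mean $nMs_0/2$. In one sample, the expected number with multiplicity $x$ is
$$\frac M{2x}\prod_{l<x}\frac{M-l}{2M-1-l}.$$
Since $\sum_x\Psi_1(1,x-1)2^{-x}/x=(\log2)^2/2$, the law of large numbers gives
$$\frac{2B_-(s)}M=\frac{s_0}s+\frac{(\log2)^2}{2ns^2}+o_p(n^{-1}). \tag{4.5}$$

For a positive atom $y$, put $\mu_j=E\Psi_j(1,x_{iy})$, so that $\mu_1=s_0$. Let $\epsilon_j=n^{-1}\sum_i\Psi_j(1,x_{iy})-\mu_j$. By Hoeffding's inequality, these errors are $O_p(n^{-1/2}\log^2n)$ uniformly in $y$ for $j\le3$. For $s=s_0+z/n$ with $z$ bounded, Taylor expansion gives, uniformly in $y$ and $z$,
$$b_y(s)-1=\frac{\epsilon_1-z/n}{\mu_2}-\frac{\epsilon_1\epsilon_2}{\mu_2^2}+\frac{\mu_3\epsilon_1^2}{\mu_2^3}+o_p(n^{-1}).$$
The sum $n\sum_y\epsilon_1$ is the score for $h=1_{(0,\infty)}$. By (2.7), the average of $\epsilon_1$ over the atoms is $O_p(n^{-3/2})$.

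The counts of two distinct atoms have uniformly geometric tails and converge in law to independent copies of $G$, where $P(G\ge j)=2^{-j}$. In particular, $\mu_j\to\ell_j=\sum_{l\ge1}2^{-l}l^{-j}$. By the central limit theorem for pairs of atoms and uniform integrability, the averages of $n\epsilon_1^2$ and $n\epsilon_1\epsilon_2$ over the atoms have variances tending to zero. Their limits are
$$\operatorname{Var}\Psi_1(1,G)=\ell_2,\qquad\gamma=\sum_{j,l\ge1}\frac{2^{-\max(j,l)}-2^{-j-l}}{jl^2}.$$
Therefore
$$\frac{2B_+(s_0+z/n)}M=1-\frac z{n\ell_2}+\frac{\ell_3-\gamma}{n\ell_2^2}+o_p(n^{-1}). \tag{4.6}$$
To four decimals, $\ell_2=0.5822$, $\ell_3=0.5372$ and $\gamma=0.4425$. By (4.4)–(4.6) and continuity, roots exist with probability tending to one.

At any root, the regret given the past is
$$\frac{(B_--B_+)^2}{4(B_0+M)^2}+\frac1{2(M+1)}\Big(\frac M{B_0+M}-\frac12\Big)^2 .$$
Suppose it is at most $c_1^2/n^2$ for a small constant $c_1$. Then $B_0/M=1+O(c_1)$ and $(2B_\pm-B_0)/M=O(c_1/n)$. By (4.4) and (4.5), $z=n(s-s_0)$ is bounded and
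$$z\Big(2-\frac1{\log2}\Big)+\frac12=O(c_1)+o_p(1).$$
By (4.4) and (4.6), also
$$z\Big(2-\frac1{\ell_2}\Big)+\frac{\ell_3-\gamma}{\ell_2^2}=O(c_1)+o_p(1).$$
To two decimals, the left sides vanish at $z=-0.90$ and $z=-0.99$ respectively. The two relations are therefore incompatible for small $c_1$. Hence the conditional regret exceeds $c_1^2/n^2$ with probability tending to one. ∎
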